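# How wrong can the probability-based classification be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability-based classification (PBC) criterion scores a trajectory by the probability that it is closer to a positive than to a negative reference curve. It presumes that positive participants receive the larger scores. We ask how small the resulting area under the ROC curve (AUC) can be. Consider untransformed distances without ties, $n$ reference curves per group, and trajectories lying in a $k$-dimensional space. For $k=1$, the worst expected AUC has exact order $1/n$. This order is attained by two fixed heavy-tailed populations for which the population criterion scores every negative participant above every positive one. For $k\ge2$, the worst expected AUC lies between $(600k)^{-n}$ and $\min\{(8/k)^n,e^{-n/288}\}$. Transforming the distances does not remove the problem. For two centered Gaussian processes of rank at most $2m$, the population AUC is exponentially small in $m$ under every transformation which separates the two distance distributions at least as well as the identity. In contrast, for Gaussian populations with a common covariance, the untransformed population criterion is never worse than chance.

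*Keywords: Area under the curve; Functional data; Interpoint distances; Mann–Whitney statistic; Worst-case analysis.*

## 1. Introduction

Diagnostic markers are often recorded as curves, and curves have no natural order. Before a receiver operating characteristic (ROC) curve can be drawn, each trajectory has to be replaced by a score. The area under the curve, AUC, is then the probability that a positive participant outscores a negative one.

Martínez-Camblor [1] proposed a score which needs no model. The distances from a trajectory to the positive reference curves are compared with its distances to the negative ones through a Mann–Whitney probability, possibly after a transformation. This probability-based classification (PBC) rests on the premise that, for an informative marker, a trajectory resembles its own group more than the other. In the simulations of [1], very low AUCs appear occasionally, and they are attributed to small sets of references. This raises a question: can the criterion be *systematically* wrong, so that more references drive its AUC to zero? If so, how fast?

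The closest earlier work concerns one reference per group. The PBC is then the nearest neighbor rule, and its expected AUC is the balanced accuracy. Bleakley and Ramdas [2] showed that this accuracy exceeds $1/2$ for Gaussian location models. They also gave counterexamples, including one on the real line with accuracy $0.49173$. Such results compare the mean scores of the two groups, which do not determine the AUC for larger sets of references.

In discrete geometry, two sets of $m$ points for which every within-set distance exceeds every between-set distance are known to require a dimension of order $m$ [3–5]. From that literature we borrow the configuration of two orthogonal simplices and the use of the negative-type inequality for squared distances (see also [6]). Finally, Hall, Marron and Neeman [7] showed that distance-based rules in high dimension can favor the less variable group. A displacement common to all scores, however, leaves the ROC curve unchanged.

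Here we show that the PBC ranking can be completely reversed, already in dimension one. For untransformed distances and groups of equal size, we determine the worst-case rate of this reversal. It is polynomial on the line and exponential from the plane onwards.

Section 2 sets the notation, and Section 3 states the results. Section 4 describes the populations behind the upper bounds, and Section 5 contains our conclusions. Proofs are in the Appendix.

## 2. Classification based on distances

Let $\mathscr F=L^2(T)$, with $T$ a compact interval, and let $d_f(g)=\|f-g\|^2$. Throughout, $U,U',U_1,U_2,\dots$ are positive trajectories with law $P$, and $V,V',V_1,V_2,\dots$ are negative trajectories with law $Q$. All of them are independent.

### 2.1. The PBC criterion

Given a jointly measurable family $h=\{h_f\}$ of real transformations, the score proposed in [1] is

$$p_f^h=\mathbb P\big(h_f(d_f(U_1))<h_f(d_f(V_1))\big),\qquad f\in\mathscr F. \tag{1}$$

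Its AUC is

$$\mathcal A^h=\mathbb P(p^h_U>p^h_V)+\tfrac12\,\mathbb P(p^h_U=p^h_V).$$

We write $p_f$ and $\mathcal A$ when every $h_f$ is the identity or, equivalently, strictly increasing. We call this the *untransformed* criterion.

In practice, $p_f$ is estimated from a set of references, called a *sample-system* in [1]. With $n$ references per group,

$$\hat p_{f,n}=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n\mathbf 1\{d_f(U_i)<d_f(V_j)\}.$$

Let $\mathcal A_n$ be the AUC of this score on new participants, given the references. Thus

$$\mathbb E\mathcal A_n=\mathbb P(\hat p_{U,n}>\hat p_{V,n})+\tfrac12\,\mathbb P(\hat p_{U,n}=\hat p_{V,n}).$$

### 2.2. The worst-case area

We say that $(P,Q)$ has *no ties* if $d_U(U_1)\ne d_U(V_1)$ and $d_V(U_1)\ne d_V(V_1)$ almost surely. We say that it has *dimension $k$* if both laws are carried by one $k$-dimensional affine subspace of $\mathscr F$, which we identify with $\mathbb R^k$. This is the case when the curves are represented through $k$ basis functions. Define

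$$a(k,n)=\inf\{\mathbb E\mathcal A_n:\ (P,Q)\text{ has dimension }k\text{ and no ties}\}.$$

**Remark 1.** Without ties, $\mathbb E\mathcal A_n$ depends on finitely many almost surely strict comparisons. It therefore changes arbitrarily little if we condition on a large ball and then add a small smooth noise. Hence $a(k,n)$ is also the infimum over pairs of smooth, compactly supported densities on $\mathbb R^k$.

## 3. Worst-case properties

We begin with trajectories which differ only through one coefficient.

**Theorem 1.** *(i) There are a pair of dimension one with no ties (Model I) and a constant $C$ such that*

$$p_U<\tfrac12<p_V\quad a.s.,\qquad\text{and}\qquad \mathbb E\mathcal A_n\le C/n\quad\text{for all }n\ge1 .$$

*In particular, $\mathcal A=0$.*

*(ii) For every $n\ge1$,*

$$a(1,n)\ge\frac{\big(\sqrt{(n+1)/6}-2\big)_+^2}{2(n+1)^2}.$$

*Hence $\liminf_n n\,a(1,n)\ge 1/12$.*

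One additional dimension makes the rate exponential.

**Theorem 2.** *For all $k,n\ge1$, we have $a(k,n)\ge(600k)^{-n}$. If $k\ge2$, then*

$$a(k,n)\le\min\{(8/k)^n,\ e^{-n/288}\}.$$

*The upper bounds hold for finitely supported pairs which do not depend on $n$ (Models II and III).*

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$,*

$$\frac cn\le a(1,n)\le\frac Cn,\qquad\qquad k^{-Cn}\le a(k,n)\le k^{-cn}\quad(k\ge2).$$

**Remark 2.** The proof of Theorem 2 also gives a bound in infinite dimension. Suppose that all squared distances are at most $L$, and let $\Sigma$ be the sum of the two covariance operators. Then $\mathbb E\mathcal A_n\ge(\operatorname{tr}(\Sigma^2)/L^2)^n$; see Lemma 1 and (7).

The transformations $h_f$ were introduced in [1] to handle mixtures and differences in covariance. The next result shows that they do not guarantee the right orientation, even for Gaussian trajectories.

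**Theorem 3.** *Let $m\ge10$, and let $P$ and $Q$ be the centered Gaussian laws of Model IV, which have dimension $2m$. There are absolute constants $c,C>0$ such that*

$$\mathcal A^h\le Ce^{-cm}$$

*for every family $h$ satisfying $p_f^h\ge p_f$ for all $f$.*

The condition holds for the identity. It also holds whenever $h_f$ maximizes (1) over a class containing the identity, however rich that class is.

For Gaussian location models, on the other hand, the premise of the criterion is correct.

**Proposition 1.** *If $P$ and $Q$ are Gaussian laws on $\mathscr F$ with the same covariance operator, then $\mathbb P(p_U>t)\ge\mathbb P(p_V>t)$ for every $t$. In particular, $\mathcal A\ge1/2$.*

The corresponding inequality between the means, in finite dimension, is due to Bleakley and Ramdas [2]. They also use diagonalization and stochastic ordering.

## 4. The inverted models

**Model I.** Let $\lambda=7/4$, $\varepsilon=10^{-6}$, and $q=1-\varepsilon$. Draw a level $J\in\{0,1,2,\dots\}$ with probabilities $w_j$, where

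$$w_j=\varepsilon q^{j+98}\qquad(j\ge2).$$

The remaining mass, $s=1-q^{100}$, is split between $w_0$ and $w_1$ so that the larger of two independent levels is even with probability $1/2$. The Appendix gives this split explicitly. Set

$$U=\begin{cases}1/1000,&J=0,\\ -\lambda^J,&J\text{ odd},\\ \lambda^J\pm1/100\ \text{ (with a fair sign)},&J\ge2\text{ even},\end{cases}$$

and let $V$ have the law of $-U$.

The idea is the following. Seen from a large value $f>0$, most references are close to the origin. A reference in $(0,2f)$ beats them, and a reference beyond $2f$ loses to them. Since $\lambda<2<\lambda^2$, the last level before $2f$ belongs to the opposite group, while the first level after $2f$ belongs to the group of $f$.

**Model II.** In the plane, let $x=(5,0)$, $z=(6,7)$, and $y=(0,4)$. The law $P$ gives mass $1/3$ to each of $\pm x$ and $1/6$ to each of $\pm z$. The law $Q$ is uniform on $\pm y$. The squared distances and the scores are:

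| $f$ | $x$ | $-x$ | $z$ | $-z$ | $y$ | $-y$ | $p_f=p_{-f}$ |
|---|---|---|---|---|---|---|---|
| $x$ | 0 | 100 | 50 | 170 | 41 | 41 | $1/3$ |
| $z$ | 50 | 170 | 0 | 340 | 45 | 157 | $1/3$ |
| $y$ | 41 | 41 | 45 | 157 | 0 | 64 | $5/12$ |

Thus six points in the plane suffice for $\mathcal A=0$. On the line, no finitely supported pair without ties has this property: inequality (2) below would then contradict Theorem 1(ii).

**Model III.** Let $k\ge2$ and $m=\lfloor k/2\rfloor+1$. The laws $P$ and $Q$ are uniform on the vertices of two regular simplices. Each simplex is centered at the origin and has $m$ vertices of unit norm, and the two span orthogonal subspaces of $\mathbb R^k$.

**Model IV.** Let $e_1,\dots,e_{2m}$ be orthonormal functions, and let $\xi_j,\xi_j'$ be independent standard normal variables. Set

$$U=\sigma\sum_{j=1}^m\xi_je_j,\qquad V=\sum_{j=1}^{2m}\xi'_je_j,\qquad\sigma^2=2-\frac6{\sqrt m}.$$

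With a Fourier basis, the positive curves have half the bandwidth and slightly less power. The coefficient of $e_{2m}$ alone classifies perfectly. Nevertheless, as $m\to\infty$, the untransformed scores tend in probability to $0.841\ldots$ in the positive group and to $0.871\ldots$ in the negative group.

## 5. Conclusions

A very low AUC of the PBC criterion need not be a small-sample accident. In Models I and II the two populations are disjoint, yet the expected AUC tends to zero as references are added. The reversed population score is perfect in both models, so the information is present but wrongly oriented. The orientation should therefore be checked on data, and $p_f$ should not be read as the probability of being positive.

Some questions remain open. We have found the orders in Corollary 1, but not the best constants. Theorems 1 and 2 concern untransformed distances and groups of equal size. Theorem 3 allows transformations, but it concerns the population score and does not address the estimation of $h_f$.

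## Appendix

For fixed $f$ and $g$, the difference $\hat p_{f,n}-\hat p_{g,n}$ is a two-sample U-statistic with kernel in $[-1,1]$ and mean $p_f-p_g$. Hoeffding's inequality [8, Section 5] gives

$$\mathbb P(\hat p_{f,n}\ge\hat p_{g,n})\le\exp\{-n(p_g-p_f)^2/2\}\qquad\text{if }p_f<p_g. \tag{2}$$

### Proof of Theorem 1(i)

*The weights.* Note that $50\varepsilon\le s\le100\varepsilon$. For $j\ge1$, let $W_j=\mathbb P(J\le j)=1-q^{j+99}$, so that $W_j\ge W_1=s$. For $j\ge2$, put

$$S_j=\sum_{i\ge j}(-1)^{i-j}w_iW_{i-1}=w_j\left[\frac1{1+q}-\frac{q^{j+98}}{1+q^2}\right].$$

Since $1/(1+q)\ge q/(1+q^2)\ge q/2$, we have $S_j\ge\frac q2w_j(1-q^{j+97})>0$. In particular,

$$S_{j+2}\ge\frac{q^2}2\,w_{j+1}W_j\ge0.49\,s\,w_{j+1}\qquad(j\ge1). \tag{3}$$

Let $J$ and $J'$ be the levels of $U$ and $U'$. The sum $U+U'$ is never zero, and its sign is $(-1)^{\max(J,J')}$. Hence

$$\mathbb E\operatorname{sgn}(U+U')=2w_0^2-s^2+R,$$

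where

$$R=\sum_{i\ge2}(-1)^i(w_i^2+2w_iW_{i-1})=\frac{w_2^2}{1+q^2}+2S_2 .$$

Because $S_2=w_2s-S_3\le\varepsilon s$, we get $0\le R\le\varepsilon^2+2\varepsilon s\le0.041s^2$. We take

$$w_0=\sqrt{(s^2-R)/2},\qquad w_1=s-w_0 .$$

Then $0<w_1\le0.31s$ and $\mathbb E\operatorname{sgn}(U+U')=0$.

*A formula for the score.* Represent the two references as $U$ and $-U'$. Then

$$d_f(-U')-d_f(U)=(U+U')(2f+U'-U).$$

Suppose that $|U-U'|\ne2|f|$ almost surely, so that there is no tie at $f$. Taking signs and averaging over the exchange of $U$ and $U'$, we obtain

$$\begin{aligned}2p_f-1&=\operatorname{sgn}(f)\,\mathbb E\big[\operatorname{sgn}(U+U')\,\mathbf 1\{|U-U'|<2|f|\}\big]\\&=-\operatorname{sgn}(f)\,\mathbb E\big[\operatorname{sgn}(U+U')\,\mathbf 1\{|U-U'|>2|f|\}\big].\end{aligned} \tag{4}$$

In particular, $p_{-f}=1-p_f$, so it is enough to treat the atoms $f$ of $P$.

*Level zero.* Distinct atoms of $P$ are at least $1/50$ apart. For $f=1/1000$ there is thus no tie, and only the event $U=U'$ contributes to the first line of (4). Therefore

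$$2p_f-1=w_0^2-w_1^2+\frac12\sum_{j\ge2\text{ even}}w_j^2-\sum_{j\ge3\text{ odd}}w_j^2\le s^2-w_2^2\,\frac{q^2-1/2}{1-q^4}.$$

Here $s^2\le0.01\varepsilon$, $w_2^2\ge0.99\varepsilon^2$, $q^2-1/2\ge0.49$, and $1-q^4\le4\varepsilon$. The right-hand side is at most $0.01\varepsilon-0.12\varepsilon<0$.

*Level $j\ge1$.* Consider first the nominal positions $z_0=0$ and $z_i=(-\lambda)^i$ for $i\ge1$. For two levels $l\le i$, let $\varrho=|z_i-z_l|/\lambda^j$. There are five cases.

- If $i=l$, then $\varrho=0$.
- If $l<i\le j$, then $\varrho\le1+\lambda^{-1}<1.58$.
- If $i=j+1$ and $l\in\{j,j-2\}$ with $l\ge1$, then $\varrho\ge\lambda+\lambda^{-2}>2.07$.
- If $i=j+1$ and $l$ is any other lower level, then $\varrho\le\lambda+\lambda^{-4}<1.86$.
- If $i\ge j+2$ and $l<i$, then $\varrho\ge\lambda^2-1=2.0625$.

Thus $|z_i-z_l|$ always differs from $2\lambda^j$ by more than $0.1$. Passing to the actual atoms changes $|U-U'|-2|f|$ by at most $0.04$. So there are no ties, and $|U-U'|>2|f|$ holds exactly in the third and fifth cases.

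Put $b_j=w_j$ for $j\le2$, and $b_j=w_j+w_{j-2}$ for $j\ge3$. Then $b_j\le0.33s$. Since $\operatorname{sgn}(f)=(-1)^j$, the second line of (4) and inequality (3) give

$$\tfrac12-p_f=S_{j+2}-w_{j+1}b_j\ge0.16\,s\,w_{j+1}>0. \tag{5}$$

This proves that $p_U<1/2<p_V$ almost surely.

*The rate.* Let $\gamma=1/2-p_U$ and $H(j)=\mathbb P(J\ge j)$. For $j\ge2$ we have $w_{j+1}=\varepsilon qH(j)$. By (5) and the level-zero bound, there is $c_0>0$ such that $\gamma\ge c_0H(J)$. Since $\mathbb P(H(J)\le t)\le t$, it follows that $\mathbb P(\gamma\le t)\le t/c_0$.

The variable $\gamma'=p_V-1/2$ is an independent copy of $\gamma$. Inequality (2) now yields

$$\mathbb E\mathcal A_n\le\mathbb E\,e^{-n(\gamma+\gamma')^2/2}\le\big(\mathbb E\,e^{-n\gamma^2/2}\big)^2\le\Big(\frac1{c_0}\int_0^\infty e^{-nt^2/2}dt\Big)^2=\frac{\pi}{2c_0^2n}.\qquad\Box$$

### Proof of Theorem 1(ii)

By Remark 1, we may assume that the distribution functions $F$ of $P$ and $G$ of $Q$ are continuous. Draw $N=n+1$ observations from each population. In each sample, choose one observation uniformly at random as the new participant, $U$ or $V$, and use the others as references.

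Let $M$ be the number of pairs, among all $N^2$, in which the positive observation is the smaller one. Put $D=M/N-N/2$, so that $|D|\le N/2$. Let $r$ be the rank of $U$ in its sample counted from the left, and $r'$ the rank of $V$ in its sample counted from the right. Given the two samples, $(r,r')$ is uniform on $\{1,\dots,N\}^2$.

Discard the pairs which use one of the $r$ smallest positives or one of the $r'$ largest negatives. At least $M-(r+r')N$ reference pairs then satisfy

$$U<U_i<V_j<V.$$

Each of these pairs is counted in $\hat p_{U,n}$ and is not counted in $\hat p_{V,n}$. If $r+r'\le D$, there are at least $N^2/2>n^2/2$ of them, and so $\hat p_{U,n}>1/2>\hat p_{V,n}$.

At least $(D-2)_+^2/2$ values of $(r,r')$ satisfy $r+r'\le D$. When $D<0$, the same argument applies after reflecting the line. By Minkowski's inequality,

$$\mathbb E\mathcal A_n\ge\frac{\mathbb E(|D|-2)_+^2}{2N^2}\ge\frac{\big(\sqrt{\mathbb ED^2}-2\big)_+^2}{2N^2}. \tag{6}$$

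It remains to bound $\mathbb ED^2$. Let $\theta=\mathbb P(U<V)=\mathbb EF(V)=1-\mathbb EG(U)$. The variance of $M$ is at least that of its projection on the sums of functions of single observations. Since $N\ge2$, this gives

$$\mathbb ED^2\ge N^2(\theta-\tfrac12)^2+N\,[\operatorname{Var}G(U)+\operatorname{Var}F(V)]\ge N\,I,$$

where $I=\int y^2dx+\int x^2dy$, with $x=F-\frac12$ and $y=G-\frac12$.

We finish with an identity which goes back to Lehmann [9]. Integrating $d(x^2y+xy^2)$ gives $\int2xy\,d(x+y)=\frac12-I$. Therefore

$$0\le\int(x-y)^2\,d(x+y)=\tfrac16+I-\big(\tfrac12-I\big)=2I-\tfrac13 .$$

Hence $\mathbb ED^2\ge N/6$, and (6) gives the result. $\Box$

### Proof of Theorem 2

*Upper bounds.* In Model II there are no ties and $p_V-p_U=1/12$. Inequality (2) gives $\mathbb E\mathcal A_n\le e^{-n/288}$.

In Model III, the squared distance is $2$ between the groups and $2+2/(m-1)$ between distinct points of one group. There are thus no ties, and

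$$\hat p_{U,n}=N_1/n,\qquad\hat p_{V,n}=1-N_0/n,$$

where $N_1=\#\{i:U_i=U\}$ and $N_0=\#\{j:V_j=V\}$. The sum $N_0+N_1$ is binomial with parameters $2n$ and $1/m$. Consequently,

$$\mathbb E\mathcal A_n\le\mathbb P(N_0+N_1\ge n)\le\binom{2n}{n}m^{-n}\le(8/k)^n.$$

*Lower bound.* Define

$$\tau_1(f)=\sup_{u}\,\mathbb P(d_f(U_1)\le u)\,\mathbb P(d_f(V_1)>u).$$

Define $\tau_0(f)$ in the same way with the groups exchanged, and put $\tau=\mathbb E\tau_1(U)+\mathbb E\tau_0(V)$.

If $d_f(U_i)\le u<d_f(V_j)$ for all $i$ and $j$, then $\hat p_{f,n}=1$. Hence $\mathbb P(\hat p_{f,n}=1)\ge\tau_1(f)^n$, and likewise $\mathbb P(\hat p_{f,n}=0)\ge\tau_0(f)^n$. Moreover, for $t,t'\in[0,1]$,

$$\mathbf 1\{t>t'\}+\tfrac12\mathbf 1\{t=t'\}\ge\tfrac12\mathbf 1\{t=1\}+\tfrac12\mathbf 1\{t'=0\}.$$

Jensen's inequality then gives

$$\mathbb E\mathcal A_n\ge\tfrac12\mathbb E\tau_1(U)^n+\tfrac12\mathbb E\tau_0(V)^n\ge(\tau/2)^n. \tag{7}$$

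The theorem follows from (7) and Lemma 2 below. $\Box$

**Lemma 1.** *Suppose that, almost surely, $d_U(V)\le K$, $d_U(U')\le L$, and $d_V(V')\le L$, where $K,L>0$. Let $\Sigma=\Sigma_P+\Sigma_Q$ be the sum of the covariance operators. Then*

$$\tau\ge\frac{4\operatorname{tr}(\Sigma^2)}{K(K+L)}.$$

*Proof.* Let $Z_1=d_U(V)-d_U(U')$ and $Z_0=d_V(U)-d_V(V')$. Expanding the squares,

$$\mathbb EZ_1+\mathbb EZ_0=2\|\mathbb EU-\mathbb EV\|^2\ge0 .$$

Let bars denote centering. The variable $Z_1$ equals $2\langle\bar U,\bar U'-\bar V\rangle$ plus a sum of functions, each depending on only one of $U,U',V$. The inner product has conditional mean zero given any one of these three variables, so it is orthogonal to that sum. Hence $\mathbb EZ_1^2\ge4\operatorname{tr}(\Sigma_P\Sigma)$. Adding the analogous bound for $Z_0$,

$$\mathbb EZ_1^2+\mathbb EZ_0^2\ge4\operatorname{tr}(\Sigma^2).$$

Both variables lie in $[-L,K]$, where $z^2+Lz\le(K+L)z_+$. Therefore

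$$4\operatorname{tr}(\Sigma^2)\le(K+L)\,[\mathbb E(Z_1)_++\mathbb E(Z_0)_+].$$

Finally, conditioning on $U$,

$$\mathbb E(Z_1)_+=\int_0^K\mathbb P\big(d_U(U')\le u<d_U(V)\big)\,du\le K\,\mathbb E\tau_1(U),$$

and similarly $\mathbb E(Z_0)_+\le K\,\mathbb E\tau_0(V)$. $\Box$

**Lemma 2.** *Every pair of dimension $k$ with no ties satisfies $\tau\ge1/(300k)$.*

*Proof.* We may assume that $\tau<1/300$. Among the closed balls having mass at least $0.9$ under $P$ or under $Q$, let $B$ be one of minimal radius $\rho$. Such a ball exists because the centers along a minimizing sequence stay bounded, and the mass of a closed ball is upper semicontinuous in its center and radius. By symmetry, assume that $Q(B)\ge0.9$. Let $B'$ be the concentric closed ball of radius $3\rho$.

For $f\in B$, the closed ball with center $f$ and radius $2\rho$ contains $B$ and is contained in $B'$. Thus $\tau_0(f)\ge0.9\,(1-P(B'))$, and so $\tau\ge0.81\,(1-P(B'))$. It follows that $P(B')>0.99$. In particular $\rho>0$, since otherwise $P$ and $Q$ would share an atom, which would produce ties.

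By minimality, every open ball of radius $\rho$ has mass at most $0.9$ under both laws. Letting $u\uparrow\rho^2$ in the definitions of $\tau_1$ and $\tau_0$, we obtain

$$\mathbb P(d_U(U')<\rho^2)+\mathbb P(d_V(V')<\rho^2)\le10\tau<1/30 .$$

Now condition $P$ on $B'$ and $Q$ on $B$, and mark the resulting quantities with an asterisk. The last sum of probabilities is then at most $1/(30\cdot0.81)<0.05$. Hence

$$\operatorname{tr}\Sigma^*=\tfrac12\big[\mathbb E^*d_U(U')+\mathbb E^*d_V(V')\big]\ge0.97\rho^2 .$$

Apply Lemma 1 with $K=16\rho^2$ and $L=36\rho^2$, and use $\operatorname{tr}(\Sigma^{*2})\ge(\operatorname{tr}\Sigma^*)^2/k$. This gives $\tau^*\ge0.97^2/(208k)$.

Each term of $\tau$ involves two draws from one group and one from the other. Since $P\ge0.99P^*$ and $Q\ge0.9Q^*$, we conclude that $\tau\ge0.99\cdot0.81\,\tau^*>1/(300k)$. $\Box$

### Proof of Corollary 1

For $k=1$, combine Theorem 1 with the lower bound of Theorem 2, which covers the small values of $n$. For $k\ge2$, use $600k\le k^{11}$ in the lower bound. In the upper bound, use $8/k\le k^{-1/4}$ when $k\ge16$, and $e^{-1/288}\le k^{-1/800}$ when $k<16$. $\Box$

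### Proof of Theorem 3

For $f$ in the span of $e_1,\dots,e_{2m}$, put

$$\alpha=\frac{\|f\|^2}m,\qquad\beta=\frac1m\sum_{j\le m}\langle f,e_j\rangle^2,\qquad \tilde d_f(g)=\frac{d_f(g)-\|f\|^2-2m}{\sqrt m}.$$

By rotation invariance, with $\xi$ standard normal and independent of the chi-square variables,

$$\tilde d_f(U_1)\overset{\mathcal L}=\frac{\sigma^2\chi^2_{m-1}-2m}{\sqrt m}+\Big(\frac{\sigma^2\xi^2}{\sqrt m}-2\sigma\sqrt\beta\,\xi\Big),$$

$$\tilde d_f(V_1)\overset{\mathcal L}=\frac{\chi^2_{2m-1}-2m}{\sqrt m}+\Big(\frac{\xi^2}{\sqrt m}-2\sqrt\alpha\,\xi\Big).$$

Let $m\to\infty$ along any sequence of functions $f$ for which $(\alpha,\beta)\to(2,\beta_0)$. By Stirling's formula and Scheffé's lemma, the first summands converge in total variation to normal laws. The independent second summands converge in law. Convolution with a nondegenerate normal law turns convergence in law into convergence in total variation. Hence, in total variation,

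$$\tilde d_f(U_1)\to\zeta_1\sim\mathscr N(-6,\,8+8\beta_0),\qquad \tilde d_f(V_1)\to\zeta_0\sim\mathscr N(0,\,12), \tag{8}$$

where the second parameter is the variance, and $\zeta_0,\zeta_1$ are independent.

*Case $\beta_0=1$.* With $\Phi$ the standard normal distribution function, $p_f\to\Phi(6/\sqrt{28})>0.87$.

*Case $\beta_0=2$.* Let $\varphi_1$ and $\varphi_0$ be the limiting densities. For any measurable $\psi$, the set $\{(z,z'):\psi(z)<\psi(z')\}$ is disjoint from its image under the exchange of coordinates. Therefore

$$\mathbb P(\psi(\zeta_1)<\psi(\zeta_0))\le\frac12\iint\max\{\varphi_1(z)\varphi_0(z'),\,\varphi_1(z')\varphi_0(z)\}\,dz\,dz'.$$

Up to an additive constant, $\log(\varphi_1/\varphi_0)(z)=(z-6)^2/48$. The right-hand side thus equals $\mathbb P(|\zeta_1-6|>|\zeta_0-6|)$, which is at most

$$\mathbb P(\zeta_1<\zeta_0)+\mathbb P(\zeta_1+\zeta_0>12)=\Phi(1)+\Phi(-3)<0.843 .$$

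Since (8) holds in total variation, $\limsup\,\sup_hp_f^h<0.843$.

The sequences were arbitrary. Hence there are $\delta>0$ and $m_0$ such that, for $m\ge m_0$:

- $\sup_hp_f^h<0.85$ whenever $(\alpha,\beta)$ is within $\delta$ of $(2,2)$;
- $p_f>0.85$ whenever $(\alpha,\beta)$ is within $\delta$ of $(2,1)$.

For $f=U$, we have $\alpha=\beta\sim\sigma^2\chi_m^2/m$. For $f=V$, we have $\alpha\sim\chi^2_{2m}/m$ and $\beta\sim\chi^2_m/m$. By Chernoff's bound, outside an event of probability at most $Ce^{-cm}$, $U$ meets the first condition and $V$ meets the second. In that case

$$p_U^h<0.85<p_V\le p_V^h .$$

Enlarging $C$ covers $m<m_0$. $\Box$

### Proof of Proposition 1

After a translation, the means of $P$ and $Q$ are $\mu$ and $-\mu$. Take coordinates in an orthonormal eigenbasis of the covariance, with signs chosen so that every $\mu_j\ge0$. Write $f\succeq g$ if $|f_j|=|g_j|$ and $f_j\ge g_j$ for all $j$.

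Let $\Delta=U_1-V_1$ and $\Gamma=U_1+V_1$. All their coordinates are independent and normal, with $\mathbb E\Delta_j\ge0$ and $\mathbb E\Gamma_j=0$. Moreover,

$$d_f(V_1)-d_f(U_1)=\sum_j\Delta_j(2f_j-\Gamma_j).$$

The summands are independent. By the symmetry of $\Gamma_j$, the $j$-th one has the law of $2f_j\Delta_j-|\Delta_j|\Gamma_j$. Given $|\Delta_j|$, the variable $\Delta_j$ is nonnegative with probability at least $1/2$. Replacing a negative $f_j$ by $|f_j|$ therefore makes this summand stochastically larger. Coupling the summands one by one shows that $f\succeq g$ implies $p_f\ge p_g$.

Finally, $V_j$ has the law of $-U_j$, and, given $|U_j|$, the variable $U_j$ is nonnegative with probability at least $1/2$. We can thus couple $U$ and $V$, coordinate by coordinate, so that $U\succeq V$. Under this coupling, $p_U\ge p_V$ almost surely. $\Box$
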